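# HEAP: Magnitude-Based Submodel Extraction Is Locally Minimax Optimal for Well-Conditioned Federated Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-heterogeneous federated learning, a client trains only as many parameters as its hardware allows, and the server must choose which ones. Choosing by magnitude works well in practice, but it has not been known whether another rule could learn from far less data. We settle this question for least squares with well-conditioned features and bounded kurtosis. We assume that each sample is used under one mask, and that each capacity is either the full dimension $d$ or between $2$ and $3d/4$.

When all capacity tiers share a data distribution, we determine the local minimax sample complexity over all adaptive protocols. The result holds for every model, noise level, accuracy and mix of capacities, up to factors that depend only on conditioning and kurtosis. The optimum is attained by Head Extraction And Probing (HEAP), which builds its masks from parameter magnitudes and a noise bound.

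On suitable models, small clients that are arbitrarily inefficient alone reduce the data needed from clients of capacity $K$ by a factor of order $d/K$. If the tiers may have different feature distributions, then near isotropic features their contributions merely add, and we give them in closed form.

## 1 Introduction

Federated learning (FL) [2] trains one model on data held by many clients. Their devices differ, and many cannot load the whole model. The usual remedy is to send each client a submodel that fits its capacity and to merge the returned updates.

Extraction rules come in three kinds. Static rules fix the submodels in advance [3]. Dynamic rules rotate or resample them [4, 5]. Importance-aware rules let the current model decide. FIARSE, due to Wu et al. [1], is of the third kind. It keeps the parameters whose magnitude exceeds a capacity-dependent threshold, so it needs no separate importance scores.

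The thesis behind FIARSE is that magnitudes carry the information needed for extraction. Its convergence theorem does not test this thesis, because the masking error enters as an assumed quantity and stays in the final bound. Afzal et al. [7] point out this gap and argue for Fisher scores. Deciding the matter requires a lower bound that applies to every rule. Such a bound would also answer the question that motivates the field: how much is a small client worth?

This paper gives that bound, and a matching algorithm, for well-conditioned least squares. The setting includes training a linear output layer on well-conditioned frozen features.

The answer is simplest when all clients have the same capacity $k$, with $2\le k\le 3d/4$. For a model $w$, noise level $\sigma$ and accuracy $\varepsilon$, define a threshold $\theta$ by

$$k\theta^2=\sigma^2+\varepsilon^2+\sum_j\min(w_j^2,\theta^2).$$

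Let $H_kw$ keep the $k$ entries of $w$ of largest magnitude. The number of samples necessary and sufficient for learning near $w$ is of order

$$\frac{d^2}{\varepsilon^2}\left(\theta^2+\frac{\|w-H_kw\|_1^2}{k^2}\right)+\frac{d^3}{k^2}. \tag{1}$$

**Contributions.** All results are proved under Assumptions 5.1–5.3, with each sample used once.

- **Algorithm.** HEAP gives a client the parameters above a threshold and fills the remaining capacity at random. It corrects for the omitted parameters by sampling them in proportion to their magnitudes. It has no error floor, even when no client can hold the full model (Theorem 5.4).
- **Optimality.** Around every model, no adaptive protocol improves on HEAP by more than a factor polynomial in the conditioning and kurtosis bounds (Theorem 5.5). This holds at finite accuracy, with the same capacities on both sides. When the tiers share a distribution, it holds around every well-conditioned Hessian, even if the competitor knows that Hessian up to a factor of two.
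- **Consequences.** Data-independent masks can lose an unbounded factor. Masks that never explore gain nothing in order from small clients. Small and large clients can be worth far more together than apart (Section 6).

## 2 Related Work

**Submodel Extraction in FL.** The analyses in [1, 6] cover nonconvex objectives, which we do not. They give upper bounds containing a masking-error term. The optimality result in [7] concerns a quadratic surrogate of that error, under an assumption on rankings. None of these works bounds the performance of all protocols from below.

**Limited Attribute Observation.** A client with $k$ parameters of a linear model reads $k$ features. With a single capacity, our setting is therefore that of [8, 9]. Worst-case bounds over norm balls are given in [9, 10], and [11] adapts the sampling to feature moments. Our probe step is the magnitude-proportional estimator of Cesa-Bianchi et al. [9], applied only to an omitted remainder.

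Combining large coordinates with exploratory ones, as our head step does, appears in Ito et al. [12] and in Murata and Suzuki [13]. The latter also use growing minibatches. Both assume an exactly sparse solution that fits the budget, a smaller class to which our lower bound does not apply. To our knowledge, matching bounds around every regression vector are new even for one capacity.

**Combining Incomplete Data.** Berrett [14] characterizes asymptotic efficiency for fixed missingness patterns through a variational decomposition. Similar programs arise in multilevel estimation [15], and their use with duality in experimental design goes back to Elfving [16]. Here the patterns are chosen adaptively, and we show that magnitudes solve the design problem up to constants. Our lower bound uses Assouad's method [18] with adaptive observations, as in [17].

## 3 Preliminary: Model-Heterogeneous Least Squares

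**Problem Formulation.** Clients belong to tiers $i=1,\dots,m$. Tier $i$ has integer capacity $k_i\in[2,d]$, participation probability $\pi_i>0$, and an unknown law $P_i$ of $(x,y)\in\mathbb R^d\times\mathbb R$. The server knows the $k_i$ and $\pi_i$. Write $\Sigma_i=\mathbb E_{P_i}xx^\top$.

The goal is to estimate a common minimizer $w^\star$ of the risks $\mathbb E_{P_i}(y-x^\top w)^2$. We consider two regimes.

- In the **shared regime**, all $P_i$ are equal. Individual clients may still differ, since $P_i$ is the mixture over the clients of tier $i$.
- In the **shifted regime**, the $P_i$ may differ.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|u\|_\Sigma^2=u^\top\Sigma u$, and ties between magnitudes are broken in a fixed order.

**A Generic Protocol.** For $\ell=1,2,\dots$, the server either stops and outputs $\hat w$, or proceeds as follows.

- **Sampling:** A client arrives. Its tier $i_\ell\sim\pi$ is independent of the past.
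- **Extraction:** The server chooses a mask $S_\ell\subseteq[d]$ with $|S_\ell|\le k_{i_\ell}$. It may use the tier, the entire past and private randomness.
- **Observation:** The client draws a fresh $(x,y)\sim P_{i_\ell}$, and the server receives $(x_{S_\ell},y)$.

The number $n$ of samples must be finite almost surely, and the cost is $\mathbb En$. Revealing raw data only strengthens the lower bounds, since it covers every update or score computable from the submodel. HEAP uses only masked gradients.

**Limitations of Plain Masking.** Suppose a client evaluates the gradient at a truncation $\tilde w$ of the model $w$, on the retained coordinates only. The other coordinates receive no update. On the retained ones, the mean gradient misses the term $\Sigma_i(w-\tilde w)$, which need not vanish at $w=w^\star$.

## 4 HEAP

**Solution Overview.** HEAP addresses the first defect by reserving capacity for exploration and the second by probing the omitted weights. Section 4.1 determines how much capacity to reserve and which tier probes what. Section 4.2 gives the algorithm.

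### 4.1 Submodel Construction

**Thresholds and Heads.** Fix $w\in\mathbb R^d$ and a noise scale $s>0$. For a tier with $k_i<d$, set

$$\theta_i^2=\min_{0\le h<k_i}\frac{s^2+\|w-H_hw\|^2}{k_i-h}. \tag{2}$$

Let $h_i$ be the smallest minimizer and $r_i=k_i-h_i$. For a tier with $k_i=d$, set $h_i=r_i=d$ and $\theta_i^2=s^2/d$. The *head* of tier $i$ is $w^{(i)}=H_{h_i}w$. In both cases,

$$s^2+\|w-w^{(i)}\|^2=r_i\theta_i^2\le k_i\theta_i^2. \tag{3}$$

For $k_i<d$, this is a threshold rule. By (2), the minimum over $0\le h\le d$ of $s^2+\|w-H_hw\|^2+h\theta_i^2$ equals $k_i\theta_i^2$ and is first attained at $h_i$. Hence

$$k_i\theta_i^2=s^2+\sum_j\min(w_j^2,\theta_i^2),$$

and the head keeps exactly the entries with $|w_j|>\theta_i$.

**Plans.** Define the norm $\|u\|_{[k]}$ by

$$\|u\|_{[k]}^2=\frac{\|u\|^2}{k}+\frac{\|u\|_1^2}{k^2}.$$

A *plan* consists of weights $\lambda_i\in\mathbb R$ and probe vectors $u_i\in\mathbb R^d$ such that

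$$\sum_i\lambda_i=1,\qquad \sum_i\big(\lambda_iw^{(i)}+u_i\big)=w.$$

Its cost is

$$\Gamma=d^2\sum_i\frac{\lambda_i^2\theta_i^2+\|u_i\|_{[k_i]}^2}{\pi_i}. \tag{4}$$

Let $V(w,s)$ be the minimum cost. This is a convex program in $m(d+1)$ variables. Its value depends on $w$ only through the sorted magnitudes.

A plan is *self-contained* if each tier corrects its own omissions, that is, $u_i=\lambda_i(w-w^{(i)})$. Put

$$V_i(w,s)=d^2\big(\theta_i^2+\|w-w^{(i)}\|_{[k_i]}^2\big).$$

The cheapest self-contained plan has $\lambda_i\propto\pi_i/V_i$ and cost $(\sum_i\pi_i/V_i)^{-1}$.

### 4.2 Algorithm Description

A client of tier $i$ performs one of two steps, chosen by a fair coin.

**Head Step.** The mask $S$ consists of the $h_i$ head coordinates and $k_i-h_i$ others, drawn uniformly without replacement. The client returns its gradient at $w^{(i)}$ on $S$. The server forms

$$g_j=\frac{2\lambda_i}{\pi_i}\cdot\frac{\mathbf 1\{j\in S\}}{\Pr(j\in S)}\;x_j\,(x^\top w^{(i)}-y).$$

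**Probe Step.** Let $b=\lfloor k_i/2\rfloor$. Draw $j_1,\dots,j_b$ independently, with probabilities proportional to $|u_{i,j}|$, and set

$$\hat u=\frac{\|u_i\|_1}{b}\sum_{p=1}^b\operatorname{sign}(u_{i,j_p})\,e_{j_p}.$$

If $u_i=0$, set $\hat u=0$. Independently draw a uniform $b$-subset $R\subseteq[d]$, and use the mask $R\cup\operatorname{supp}\hat u$. The client returns the difference of its gradients at $\hat u$ and at $0$. The server forms

$$g_j=\frac{2}{\pi_i}\cdot\frac db\,\mathbf 1\{j\in R\}\;x_j\,x^\top\hat u.$$

> **Algorithm 1: HEAP**
>
> **Input:** initial model $w_0$, radius $B\ge\|w_0-w^\star\|$, accuracy $0<\varepsilon\le B$, and the bounds $\kappa,\sigma$ of Section 5.
>
> For $t=0,1,2,\dots$:
> 1. Set $\varepsilon_t^2=B^2\big(1-\frac1{2\kappa^2}\big)^t$ and $s_t^2=\sigma^2+\varepsilon_t^2$. If $\varepsilon_t\le\varepsilon$, return $w_t$.
> 2. Compute a cheapest plan for $(w_t,s_t)$, restricted to self-contained plans in the shifted regime. Let $\Gamma_t$ be its cost.
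> 3. Sample $A_t=\lceil72\kappa^3\Gamma_t/\varepsilon_t^2\rceil$ clients, and average their vectors $g$ to obtain $\bar g$.
> 4. Set $w_{t+1}=w_t-\bar g/\kappa$.

## 5 Sample Complexity Analysis

Fix $\kappa\ge3$ and $\sigma\ge0$. We use three assumptions.

**Assumption 5.1 (Capacities).** We have $d\ge16$, and every tier has $2\le k_i\le3d/4$ or $k_i=d$.

**Assumption 5.2 (Regularity).** For each $i$, $\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I$. Under $P_i$, every linear combination $Z$ of $x_1,\dots,x_d,y$ satisfies $\mathbb EZ^4\le\kappa(\mathbb EZ^2)^2$.

**Assumption 5.3 (Common Solution).** One vector $w^\star$ minimizes every tier's risk, and each minimal risk is at most $\sigma^2$.

The first assumption admits all capacity ratios used for training in [1]. The third does not require the linear model to be correctly specified.

With $s^2=\sigma^2+\varepsilon^2$, define

$$N(w,\sigma,\varepsilon)=\frac{V(w,s)}{\varepsilon^2}+D,\qquad D=\frac{d^3}{\sum_i\pi_ik_i^2},$$

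$$N_i(w,\sigma,\varepsilon)=\frac{V_i(w,s)}{\varepsilon^2}+\frac{d^3}{k_i^2},\qquad \frac1{\bar N}=\sum_i\frac{\pi_i}{N_i}.$$

Thus $N_i$ is the value of $N$ for tier $i$ alone. By (3) and Cauchy–Schwarz, $\|w-w^{(i)}\|_1\le k_i\theta_i+\|w-H_{k_i}w\|_1$. Therefore

$$\theta_i^2+\frac{\|w-H_{k_i}w\|_1^2}{k_i^2}\ \le\ \frac{V_i}{d^2}\ \le\ 4\theta_i^2+\frac{2\|w-H_{k_i}w\|_1^2}{k_i^2}. \tag{5}$$

In particular, $N_i$ has the order stated in (1). Below, $C$ denotes a constant that depends only on $\kappa$ and is bounded by a polynomial in $\kappa$.

**Theorem 5.4 (Convergence).** *Under Assumptions 5.1–5.3, HEAP stops after at most $1+4\kappa^2\log(B/\varepsilon)$ rounds, and its output satisfies $\mathbb E\|\hat w-w^\star\|^2\le\varepsilon^2$. In the shared regime,*

$$\mathbb En\le C\,N(w^\star,\sigma,\varepsilon)\log(2B/\varepsilon).$$

*If $\sigma>0$, then also $\limsup_{\varepsilon\to0}\mathbb En/N(w^\star,\sigma,\varepsilon)\le C$. In the shifted regime, both bounds hold with $\bar N$ in place of $N$.*

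A worst-case bound over all models would hide the role of magnitudes, so we state optimality locally. Fix a center $(w,\sigma,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and a radius $\varepsilon>0$. Let $\mathcal B$ consist of all $(P_i)$ in the given regime that satisfy Assumptions 5.2–5.3 with $(2\kappa,s)$ in place of $(\kappa,\sigma)$, and for which

$$\|w^\star-w\|\le\varepsilon,\qquad \tfrac12\Sigma\preceq\Sigma_i\preceq2\Sigma\quad\text{for all }i.$$

A protocol *solves the local problem* if $\mathbb E\|\hat w-w^\star\|^2\le c_0\varepsilon^2$ throughout $\mathcal B$, where $c_0=(400\kappa^2)^{-2}$. It may depend on the center. Let $n^\star$ be the infimum of $\sup_{\mathcal B}\mathbb En$ over such protocols.

**Theorem 5.5 (Local Minimax Optimality).** *Suppose Assumption 5.1 holds. Fix any $w\in\mathbb R^d$, $\sigma\ge0$ and $\varepsilon>0$.*

*(a) In the shared regime, for every $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$,*

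$$\frac{N(w,\sigma,\varepsilon)}{200\kappa}\le n^\star\le C\,N(w,\sigma,\varepsilon).$$

*(b) In the shifted regime, for $\Sigma=I$,*

$$\frac{\bar N(w,\sigma,\varepsilon)}{2680}\le n^\star\le C\,\bar N(w,\sigma,\varepsilon).$$

*HEAP started at $w$ attains both upper bounds without using $\Sigma$. Both lower bounds hold already for the Gaussian members of $\mathcal B$.*

Appendices A and B contain the proofs. The lower bound in (a) rests on an exchange inequality (Lemma B.2). It says that any residual a client can evaluate, under any mask, can be rewritten as a head plus a probe at comparable cost. A dual solution of (4) then bounds the information in all masks simultaneously.

**Remark 5.6 (Deployment).** The triangle inequality gives, for every $k$,

$$\|H_k\hat w-w^\star\|\le\|w^\star-H_kw^\star\|+2\|\hat w-w^\star\|.$$

So the learned model supplies a nearly closest $k$-parameter model at every capacity, including capacities absent from training.

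## 6 Comparison of Extraction Rules

We now derive consequences for existing rules and for the value of clients. Take $\Sigma=I$, $\kappa=3$ and Assumption 5.1. The regime is shared unless stated otherwise. Proofs are in Appendix C.

### 6.1 Masks without Exploration

**Corollary 6.1.** *Suppose a fixed set of $2\lfloor d/16\rfloor$ coordinates is never given to a client with capacity below $d$. Let $\pi_{\rm full}$ be the probability of capacity $d$. Solving the local problem then requires*

$$\sup_{\mathcal B}\mathbb En\ge\frac{ds^2}{\pi_{\rm full}\,\varepsilon^2},$$

*and it is impossible if $\pi_{\rm full}=0$.*

Discarding all small clients already achieves this order. The corollary covers static nested masks. It also covers top-$k$ masks, provided such a set stays below the threshold throughout training.

### 6.2 Rolling and Random Masks

**Corollary 6.2.** *Let all clients have capacity $k=\gamma d\le d/2$, and put $b=\lfloor k/2\rfloor$. Assume $\gamma^{b-1}\le\sigma^2\le1$ and $\varepsilon^2\le\gamma\sigma^2$. Consider the centers $w=\mathbf 1_U/\sqrt b$ with $|U|=b$. Each has*

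$$N\le\frac{17\,d\sigma^2}{\gamma\varepsilon^2}.$$

*Suppose a schedule $(n,S_1,\dots,S_n)$ is drawn independently of the data and of $U$, and that it allows all these local problems to be solved. Then*

$$\mathbb En\ge\frac{d}{50\,\gamma^2\varepsilon^2}.$$

Rolling and random extraction therefore lose a factor of order $1/(\gamma\sigma^2)$ here, whatever aggregation or debiasing follows them.

### 6.3 The Value of a Client

**Corollary 6.3 (Returns to Capacity).** *Let all clients have capacity $k\le d/2$, and let the $j$-th largest magnitude of $w$ be $j^{-\beta}$ with $\beta>1$. Up to factors depending only on $\beta$,*

$$n^\star\asymp\frac{d^2}{\varepsilon^2}\left(\frac{\sigma^2}{k}+k^{-2\beta}\right)+\frac{d^3}{k^2}.$$

At high accuracy, a client's worth thus grows like $k^{2\beta}$ until label noise dominates, and linearly afterwards.

By Theorem 5.5(b), the worths $1/N_i$ add across tiers in the shifted regime. In the shared regime, the tiers can do much better together.

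**Corollary 6.4 (Complementarity).** *Take two capacities $k,K$ with $K$ even and $4k\le K\le d/2$. Let $\sigma=1$ and $\varepsilon\le1$. Let $w$ have $K/2$ entries equal to $M\ge1$ and all others equal to $d^{-1/2}$.*

1. *Large clients alone need $\Omega(d^3/(K^2\varepsilon^2))$ samples.*
2. *Small clients alone need $\Omega(M^2d^2/\varepsilon^2)$ samples.*
3. *If large clients have probability $k^2/(dK)$, then $O(d^3/(k^2\varepsilon^2))$ samples suffice in expectation, for every $M$. Only $O(d^2/(K\varepsilon^2))$ of them come from large clients.*

The large clients evaluate the head, and the small clients measure the bias caused by truncation. This division of labor relies on the two tiers sharing a covariance.

## 7 Conclusion

For well-conditioned least squares, parameter magnitudes and a noise bound suffice for optimal submodel extraction, up to constants. This supports the thesis of [1], with two amendments: some capacity is spent on exploration, and the omitted weights are probed.

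The results do not cover deep networks, reuse of a sample under several masks, or capacities strictly between $3d/4$ and $d$. Curvature scores may still help when $\kappa$ is large. From a distant initialization and at moderate accuracy, our upper bound carries an extra logarithmic factor.

## References

[1] F. Wu, X. Wang, Y. Wang, T. Liu, L. Su, J. Gao. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. NeurIPS, 2024.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] E. Diao, J. Ding, V. Tarokh. HeteroFL: Computation and communication efficient federated learning for heterogeneous clients. ICLR, 2021.

[4] S. Alam, L. Liu, M. Yan, M. Zhang. FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction. NeurIPS, 2022.

[5] S. Caldas, J. Konečný, B. McMahan, A. Talwalkar. Expanding the reach of federated learning by reducing client resource requirements. arXiv:1812.07210, 2018.

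[6] H. Zhou, T. Lan, G. Venkataramani, W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. NeurIPS, 2023.

[7] Y. Afzal, J. D. Deng, H. Zhang. FedFIbOS: Fisher importance based optimal submodelling for heterogeneous federated learning. arXiv:2609.19559, 2026.

[8] S. Ben-David, E. Dichterman. Learning with restricted focus of attention. COLT, 1993.

[9] N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Efficient learning with partially observed attributes. JMLR, 2011.

[10] E. Hazan, T. Koren. Linear regression with limited observation. ICML, 2012.

[11] D. Kukliansky, O. Shamir. Attribute efficient linear regression with distribution-dependent sampling. ICML, 2015.

[12] S. Ito et al. Efficient sublinear-regret algorithms for online sparse linear regression with limited observation. NeurIPS, 2017.

[13] T. Murata, T. Suzuki. Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. NeurIPS, 2018.

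[14] T. B. Berrett. Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729, 2024.

[15] D. Schaden, E. Ullmann. On multilevel best linear unbiased estimators. SIAM/ASA J. Uncertain. Quantif., 2020.

[16] G. Elfving. Optimum allocation in linear regression theory. Ann. Math. Statist., 1952.

[17] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inf. Theory, 2013.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

## A Proof of Theorem 5.4

### A.1 Useful Lemmas

For $k\le d$, Cauchy–Schwarz gives

$$\|u\|_{[k]}^2\le\frac{2d}{k^2}\|u\|^2\ \text{ for all }u,\qquad \|u\|_{[k]}^2\le\frac3k\|u\|^2\ \text{ if }|\operatorname{supp}u|\le2k. \tag{6}$$

**Lemma A.1 (Gradient Estimate).** *Let $s\ge\sigma$, $s>0$ and $e=\|w-w^\star\|$. Consider a plan for $(w,s)$ of cost $\Gamma$. In the shifted regime, let it be self-contained with $\lambda_i\ge0$. Then $\mathbb Eg=\bar\Sigma(w-w^\star)$ for some $\kappa^{-1}I\preceq\bar\Sigma\preceq\kappa I$, and*

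$$\mathbb E\|g\|^2\le18\kappa^3\,\Gamma\,(1+e^2/s^2).$$

*Proof.* We have $\mathbb E_{P_i}xy=\Sigma_iw^\star$ and $\mathbb E\hat u=u_i$. Therefore

$$\mathbb Eg=\sum_i\Sigma_i\big(\lambda_iw^{(i)}+u_i-\lambda_iw^\star\big).$$

In the shared regime this equals $\Sigma_1(w-w^\star)$. For a self-contained plan it equals $(\sum_i\lambda_i\Sigma_i)(w-w^\star)$.

For any linear form $Z$ in $(x,y)$, Assumption 5.2 and Cauchy–Schwarz give $\mathbb Ex_j^2Z^2\le\kappa^2\mathbb EZ^2$. Also, by (3),

$$\mathbb E_{P_i}(y-x^\top w^{(i)})^2\le s^2+2\kappa\|w-w^{(i)}\|^2+2\kappa e^2\le2\kappa r_i\theta_i^2(1+e^2/s^2).$$

A head step of tier $i$ has probability $\pi_i/2$, and it satisfies $\Pr(j\in S)\ge r_i/d$ for all $j$. Its contribution to $\mathbb E\|g\|^2$ is therefore at most

$$4\kappa^3d^2\lambda_i^2\theta_i^2(1+e^2/s^2)/\pi_i.$$

In a probe step, $\mathbb E\|\hat u\|^2\le\|u_i\|^2+\|u_i\|_1^2/b$ and $b\ge k_i/3$. Its contribution is at most

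$$\frac{2\kappa^3d^2}{\pi_ib}\,\mathbb E\|\hat u\|^2\le\frac{18\kappa^3d^2}{\pi_i}\|u_i\|_{[k_i]}^2.$$

Summing over tiers proves the claim. ∎

Heads change discontinuously with the model. The next lemma shows that the optimal cost is nevertheless stable.

**Lemma A.2 (Stability).** *Let $s,s'>0$, $e=\|w-w'\|$ and $\rho=1+(s^2+e^2)/s'^2$. Then*

$$V(w,s)\le83\rho\,V(w',s')+6De^2.$$

*The same holds for $V_i$, with $d^3/k_i^2$ in place of $D$.*

*Proof.* Primes denote quantities computed from $(w',s')$. The distance to the set of $h$-sparse vectors is 1-Lipschitz. Using $h_i'$ as a candidate in (2), and then (3), we get

$$\theta_i^2\le\frac{s^2+2e^2+2\|w'-w'^{(i)}\|^2}{r_i'}\le2\rho\,\theta_i'^2.$$

This is also true when $k_i=d$. By (3), $e^2\le(\rho-1)k_i\theta_i'^2$, and hence

$$\|w'^{(i)}-w^{(i)}\|^2\le3\big(k_i\theta_i'^2+e^2+k_i\theta_i^2\big)\le9\rho k_i\theta_i'^2.$$

This difference has at most $2k_i$ nonzero entries. By (6), its squared $[k_i]$-norm is at most $27\rho\theta_i'^2$.

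Let $(\lambda_i,u_i')$ be optimal for $(w',s')$, and let $\zeta_i=\pi_ik_i^2D/d^3$, so that $\sum_i\zeta_i=1$. Define

$$u_i=u_i'+\lambda_i\big(w'^{(i)}-w^{(i)}\big)+\zeta_i(w-w').$$

Then $(\lambda_i,u_i)$ is a plan for $(w,s)$. By (6),

$$\lambda_i^2\theta_i^2+\|u_i\|_{[k_i]}^2\le83\rho\lambda_i^2\theta_i'^2+3\|u_i'\|_{[k_i]}^2+6d\zeta_i^2e^2/k_i^2.$$

Multiply by $d^2/\pi_i$ and sum over $i$. The claim for $V_i$ is the one-tier case. ∎

### A.2 Main Proof

Let $e_t=\|w_t-w^\star\|$ and $\alpha=\kappa^{-2}$. The operator norm of $I-\bar\Sigma/\kappa$ is at most $1-\alpha$. Lemma A.1, the choice of $A_t$, and $s_t\ge\varepsilon_t$ give

$$\mathbb E[e_{t+1}^2\mid w_t]\le(1-\alpha)e_t^2+\frac\alpha4(\varepsilon_t^2+e_t^2).$$

Since $\varepsilon_{t+1}^2=(1-\alpha/2)\varepsilon_t^2$, induction yields $\mathbb Ee_t^2\le\varepsilon_t^2$. The accuracy claim and the bound on the number $T$ of rounds follow.

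In the shared regime, Lemma A.2 gives

$$\Gamma_t\le166\,(\varepsilon_t^2+e_t^2)\,N(w^\star,\sigma,\varepsilon_t).$$

Since $N\ge d$, rounding up $A_t$ costs only a constant factor. Hence

$$\mathbb En\le C\sum_{t<T}N(w^\star,\sigma,\varepsilon_t). \tag{7}$$

For $t<T$ we have $\varepsilon_t>\varepsilon$, so $1+s_t^2/s^2\le2\varepsilon_t^2/\varepsilon^2$. Lemma A.2 with $e=0$ then shows that each summand is at most $166N(w^\star,\sigma,\varepsilon)$. This proves the first sample bound.

Now let $\sigma>0$, so that $V(w^\star,\sigma)>0$. Apply Lemma A.2 in both directions. For all sufficiently small $\varepsilon'$, it shows that $N(w^\star,\sigma,\varepsilon')$ is within absolute constant factors of $V(w^\star,\sigma)/\varepsilon'^2$. The sum in (7) is therefore at most a fixed quantity plus a geometric sum of size $CN(w^\star,\sigma,\varepsilon)$. This proves the limit claim.

In the shifted regime, apply the same comparisons to each $V_i$ and $N_i$. They pass to weighted harmonic means, which are monotone and homogeneous. ∎

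## B Proof of Theorem 5.5

### B.1 Useful Lemmas

Identify $(a,u)\in\mathbb R^{1+d}$ with the random variable $ay-u^\top x$. A mask $S$ reveals exactly the variables in

$$E_S=\{(a,u):\operatorname{supp}u\subseteq S\}.$$

For a center $w$ and a vector $z\in\mathbb R^d$, define

$$Q(a,u)=a^2s^2+\|aw-u\|_\Sigma^2,\qquad \phi_z(a,u)=a+z^\top(aw-u),\qquad q_z(S)=\sup_{E_S\setminus\{0\}}\frac{\phi_z^2}{Q}.$$

Put $L=\lfloor d/16\rfloor$, so that $L\ge d/32$.

**Lemma B.1 (Information).** *Let $J\subseteq[d]$ have size $2L$, and let $\|z_i\|\le6/\varepsilon$ for every tier. Assume one of the following:*

1. *all $z_i$ are equal;*
2. *$\Sigma=I$, and every $z_i$ vanishes on $J$.*

*Then there is a finite Gaussian family, shared in case 1, whose members have a common solution with $\|w^\star-w\|\le\varepsilon/2$, minimal risks at most $s^2$, and $\frac12\Sigma\preceq\Sigma_i\preceq2\Sigma$. Every protocol with mean squared error at most $c_0\varepsilon^2$ on this family satisfies, on some member,*

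$$\mathbb E\sum_{\ell\le n}|S_\ell\cap J|\;q_{z_{i_\ell}}(S_\ell)\ \ge\ \frac{d^2}{5\varepsilon^2}. \tag{8}$$

*In particular, if every summand from tier $i$ is at most $\beta_i$, then $\mathbb En\cdot\sum_i\pi_i\beta_i\ge d^2/(5\varepsilon^2)$.*

*Proof.* **The family.** Split $J$ into $L$ pairs. On pair $p$, choose a unit vector $v_p$ supported on that pair and orthogonal to $w$. Put $\eta=1/(100\kappa)$ and $\delta=\eta\varepsilon/\sqrt L$. For $\omega\in\{\pm1\}^L$, let $\tau=\delta\sum_p\omega_pv_p$. Then $\tau\perp w$ and $\|\tau\|=\eta\varepsilon$.

Write $\xi=y-w^\top x$. In case 1, give tier $i$ the centered Gaussian law with

$$\Sigma_i=\Sigma+\tau z_i^\top+z_i\tau^\top,\qquad \mathbb Ex\xi=\tau,\qquad \mathbb E\xi^2=s^2.$$

Since $ay-u^\top x=a\xi+(aw-u)^\top x$ and $\tau\perp w$, its second moments are

$$\mathbb E(ay-u^\top x)^2=Q(a,u)-2(\tau^\top u)\,\phi_{z_i}(a,u). \tag{9}$$

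In case 2, use $\mathbb Ex\xi=\tau+\|\tau\|^2z_i$ instead. This adds the term $2a\|\tau\|^2z_i^\top(aw-u)$ to (9). That term does not depend on $\omega$, and its absolute value is at most $6\eta^2Q$.

We have

$$|\tau^\top u|=|\tau^\top(aw-u)|\le\eta\varepsilon\sqrt{\kappa Q},\qquad |\phi_{z_i}|\le(1+6\sqrt\kappa)\sqrt Q/\varepsilon.$$

The total perturbation is thus at most $(14\kappa\eta+6\eta^2)Q\le Q/2$ in absolute value. So the laws exist, and taking $a=0$ gives the covariance bounds. The minimal risks are at most $\mathbb E\xi^2=s^2$.

In case 1, $w^\star=w+\Sigma_i^{-1}\tau$, so $\|w^\star-w\|\le2\kappa\|\tau\|\le\varepsilon/2$. Moreover,

$$\|\Sigma(w^\star-w)-\tau\|=\|(\Sigma_i-\Sigma)(w^\star-w)\|\le24\kappa\eta\|\tau\|\le\|\tau\|/4.$$

In case 2, $z_i\perp\tau$, so $\Sigma_i\tau=\tau+\|\tau\|^2z_i$. Every tier therefore has the solution $w^\star=w+\tau$, and $\Sigma(w^\star-w)-\tau=0$.

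**Reduction to testing.** Estimate $\omega_p$ by the sign of $v_p^\top\Sigma(\hat w-w)$. Each wrong sign contributes at least $\delta^2$ to $\|\Sigma(\hat w-w)-\tau\|^2$. The expectation of that squared norm is at most

$$2\kappa^2c_0\varepsilon^2+\|\tau\|^2/8=L\delta^2/4.$$

So the expected fraction of wrong signs is at most $1/4$.

For two sign vectors differing only at $p$, the two error probabilities at $p$ sum to at least $1-\mathrm{TV}$, where TV is the total variation distance between the transcript laws. The average of TV over $(\omega,p)$ is therefore at least $1/2$. By Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$ and Jensen's inequality, the average KL divergence is at least $1/2$.

**Information in one sample.** Flipping $\omega_p$ changes (9) by $\pm4\delta(v_p^\top u)\phi_{z_i}$. This vanishes on $E_S$ unless $S$ meets pair $p$.

Use a $Q$-orthonormal basis of $E_S$. The forms $v_p^\top u$ and $\phi_{z_i}$ have norms at most $\sqrt\kappa$ and $\sqrt{q_{z_i}(S)}$. The two covariance matrices $G,G'$ of the observation thus satisfy

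$$\|G-G'\|_F^2\le16\kappa\delta^2q_{z_i}(S),$$

and both lie between $I/2$ and $3I/2$. The eigenvalues $\nu_j$ of $G'^{-1/2}GG'^{-1/2}$ lie in $[1/3,3]$. Hence

$$\mathrm{KL}=\tfrac12\sum_j(\nu_j-1-\log\nu_j)\le\sum_j(\nu_j-1)^2\le4\|G-G'\|_F^2\le64\kappa\delta^2q_{z_i}(S).$$

**Summation.** Apply the chain rule for KL divergence, padding the transcript with dummy observations after stopping. Tier draws, mask choices and stopping decisions contribute nothing. A mask $S$ meets at most $|S\cap J|$ pairs. Summing over $p$ shows that the average over $\omega$ of the left side of (8) is at least

$$\frac{L}{128\kappa\delta^2}=\frac{L^2}{128\kappa\eta^2\varepsilon^2}\ge\frac{d^2}{5\varepsilon^2}.$$

Finally, the event $\{n\ge\ell\}$ is independent of $i_\ell$. Therefore $\mathbb E\sum_{\ell\le n}\beta_{i_\ell}=\mathbb En\sum_i\pi_i\beta_i$. ∎

For each tier, define a norm on $\mathbb R^{1+d}$ by

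$$\mathcal N_i(a,u)^2=a^2\theta_i^2+\|u-aw^{(i)}\|_{[k_i]}^2.$$

**Lemma B.2 (Exchange).** *Let $J$ index the $2L$ smallest magnitudes of $w$. Let $|S|\le k_i$ and $r=|S\cap J|$. Then*

$$r\theta_i^2\le2\big(s^2+\|w_{S^c}\|^2\big), \tag{10}$$

*and $r\,\mathcal N_i^2\le20\kappa Q$ on $E_S$.*

*Proof.* Inequality (10) is immediate if $r=0$ or $k_i=d$. Otherwise put $h=k_i-r$, so that $0\le h<k_i$. By (2),

$$r\theta_i^2\le s^2+\|w-H_hw\|^2.$$

The mask has at most $h$ coordinates outside $J$. So $\|w_{S^c}\|^2$ is at least the sum of the squared magnitudes of ranks $h+1,\dots,d-2L$. By Assumption 5.1 there are at least $d/8\ge2L$ such ranks, and each dominates every entry in $J$. Their sum is therefore at least $\frac12\|w-H_hw\|^2$. This proves (10).

For $(a,u)\in E_S$, put $\Delta=a^2s^2+\|aw-u\|^2$. Then

$$a^2\big(s^2+\|w_{S^c}\|^2\big)\le\Delta\le\kappa Q(a,u),$$

so (10) gives $ra^2\theta_i^2\le2\Delta$. The vector $u-aw^{(i)}$ has at most $2k_i$ nonzero entries. By (6) and (3),

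$$r\|u-aw^{(i)}\|_{[k_i]}^2\le\frac{6r}{k_i}\Big(\|u-aw\|^2+a^2\|w-w^{(i)}\|^2\Big)\le6\Delta+6ra^2\theta_i^2\le18\Delta.$$

Adding the two estimates finishes the proof. ∎

### B.2 Main Proof

**Upper bounds.** Run HEAP from $w_0=w$ with radius $\varepsilon$, accuracy $\sqrt{c_0}\,\varepsilon$, and bounds $(2\kappa,s)$. On $\mathcal B$, Lemma A.2 applies with $\rho\le4$ and gives

$$N(w^\star,s,\sqrt{c_0}\,\varepsilon)\le CN(w,\sigma,\varepsilon).$$

The same holds for each $N_i$, and hence for $\bar N$. Theorem 5.4 now gives both upper bounds.

For the lower bounds we also use a second center $w'$. It has the signs of $w$, taken positive at zero entries, and magnitudes

$$|w_j'|=\max\big(|w_j|,\ \varepsilon/(2\sqrt d)\big).$$

Since $\|w'-w\|\le\varepsilon/2$, the families of Lemma B.1 built at either center lie in $\mathcal B$.

**Part (a), when $V\ge D\varepsilon^2$.** Define a norm $\mathcal N$ by

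$$\mathcal N(a,u)^2=\min\Big\{\sum_i\pi_i^{-1}\mathcal N_i(a_i,u_i)^2:\ \sum_i(a_i,u_i)=(a,u)\Big\}.$$

By (4), $\mathcal N(1,w)^2=V/d^2$. By Cauchy–Schwarz and its equality case, the dual norms satisfy $\mathcal N^*(\phi)^2=\sum_i\pi_i\mathcal N_i^*(\phi)^2$. The Hahn–Banach theorem therefore gives a linear functional $\phi$ with

$$\phi(1,w)=1,\qquad \sum_i\pi_i\mu_i^2=\frac{d^2}{V},\qquad\text{where }\mu_i=\mathcal N_i^*(\phi).$$

The first identity means that $\phi=\phi_z$ for some $z$. By (6),

$$\|z\|^2=|\phi(0,z)|\le\mu_i\sqrt{2d}\,\|z\|/k_i.$$

Thus $k_i^2\|z\|^2\le2d\mu_i^2$. Averaging over tiers gives $\|z\|^2\le2D/V\le2/\varepsilon^2$.

Lemma B.2 gives $|S\cap J|\,q_z(S)\le20\kappa\mu_i^2$ whenever $|S|\le k_i$. Case 1 of Lemma B.1 yields

$$\mathbb En\ge\frac{V}{100\kappa\varepsilon^2}\ge\frac N{200\kappa}.$$

**Part (a), when $V<D\varepsilon^2$.** Use the center $w'$, any $J$ of size $2L$, and $z_j=-1/(dw_j')$. Then $z_j^2\le4/(d\varepsilon^2)$ and $z^\top w'=-1$. On $E_S$,

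$$\phi_z(a,u)=-z^\top u=z_S^\top(aw'-u)_S+a|S|/d.$$

Cauchy–Schwarz gives

$$q_z(S)\le\kappa\|z_S\|^2+\frac{|S|^2}{d^2s^2}\le\frac{5\kappa|S|}{d\varepsilon^2}.$$

Apply Lemma B.1 with $\beta_i=5\kappa k_i^2/(d\varepsilon^2)$. It gives $\mathbb En\ge D/(25\kappa)\ge N/(50\kappa)$.

**Part (b).** Use the center $w'$, and let $J$ index its $2L$ smallest magnitudes. We consider two choices of $z_i$.

The first is $z_i=0$. Then $q_0(S)=1/(s^2+\|w'_{S^c}\|^2)$. Increasing magnitudes cannot decrease a threshold, so (10) gives

$$|S\cap J|\,q_0(S)\le2/\theta_i^2,$$

where $\theta_i$ is computed from $w$.

The second choice is available when $k_i<d$. Let $I_i$ index the ranks $k_i+1,\dots,d-2L$ of $w'$, and put $W_i=\sum_{j\in I_i}|w_j'|$. Since $|I_i|\ge d/8\ge2L$,

$$W_i\ge\tfrac12\|w-H_{k_i}w\|_1,\qquad W_i\ge\frac{|I_i|\,\varepsilon}{2\sqrt d}\ge\frac{\varepsilon\sqrt d}{16}. \tag{11}$$

Let $z_i=-\operatorname{sign}(w')/W_i$ on $I_i$, and zero elsewhere. Then $z_i$ vanishes on $J$, and $\|z_i\|=\sqrt{|I_i|}/W_i\le6/\varepsilon$. Also $\phi_{z_i}(a,u)=-z_i^\top u$.

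Take $|S|\le k_i$ and $(a,u)\in E_S$. Let $O$ be the set of the top $k_i$ coordinates of $w'$ that are absent from $S$. Then $|O|\ge|S\cap I_i|$, and the entries in $O$ dominate those in $I_i$. Since $u$ vanishes on $O$,

$$W_i|\phi_{z_i}(a,u)|\le\sum_{j\in S\cap I_i}|u_j-aw_j'|+\sum_{j\in O}|aw_j'|\le\sqrt{2k_i}\,\|u-aw'\|.$$

Hence $|S\cap J|\,q_{z_i}(S)\le2k_i^2/W_i^2$.

By (5) and (11),

$$\frac{\varepsilon^2N_i}{d^2}\le4\theta_i^2+\frac{264\,W_i^2}{k_i^2}\le268\max\Big(\theta_i^2,\frac{W_i^2}{k_i^2}\Big).$$

The better of the two choices therefore allows $\beta_i=536\,d^2/(\varepsilon^2N_i)$. When $k_i=d$, we have $\varepsilon^2N_i/d^2\le2\theta_i^2$, so the first choice allows the same value. Case 2 of Lemma B.1 gives $\mathbb En\ge\bar N/2680$. ∎

## C Proofs of the Corollaries

**Corollary 6.1.** Apply Lemma B.1 with $z_i=0$ and with $J$ the avoided set. Small clients contribute zero to (8). A full client contributes at most $2L/s^2\le d/(8s^2)$. The bound follows. ∎

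**Corollary 6.2.** Taking $h=b$ in (2) gives $\theta^2\le4\sigma^2/k$. By (5), $V\le16d\sigma^2/\gamma$. Also $D=d/\gamma^2\le d\sigma^2/(\gamma\varepsilon^2)$. This proves the bound on $N$.

For the lower bound, apply Lemma B.1 at each center with $z=-w$, which has norm $1\le6/\varepsilon$. Enlarging a mask only increases $q_z$, so assume $|S|=k$. Put $X=|U\cap S|$ and $f=X/b$. On $E_S$ we have $\phi_z=w_S^\top(u-aw)_S+af$, so

$$q_z(S)\le f+\frac{f^2}{s^2+1-f}\le\frac{2X}{b-X+1}+\frac2{\sigma^2}\mathbf 1\{X=b\}.$$

For uniformly random $U$, the variable $X$ is hypergeometric and $\Pr(X=b)\le\gamma^b$. For $1\le j\le b$,

$$\Pr(X=j)\,\frac{j}{b-j+1}=\Pr(X=j-1)\,\frac{k-j+1}{d-k-b+j}\le4\gamma\Pr(X=j-1).$$

Thus the average of $q_z(S)$ over $U$ is at most $10\gamma$. The law of the schedule depends neither on $U$ nor on the member of the family. Averaging (8) over $U$ therefore gives $10\gamma k\,\mathbb En\ge d^2/(5\varepsilon^2)$. ∎

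**Corollary 6.3.** Since $2k\le d$, we have $\|w-H_kw\|_1\asymp k^{1-\beta}$ and $\|w-H_kw\|^2\asymp k^{1-2\beta}$. In (2), every ratio is at least $(s^2+\|w-H_kw\|^2)/k$. The choice $h=\lfloor k/2\rfloor$ attains this order. Hence $\theta^2\asymp s^2/k+k^{-2\beta}$. Apply (5) and Theorem 5.5, and absorb the term $d^2/k$ into $d^3/k^2$. ∎

**Corollary 6.4.** We have $\|w-H_Kw\|_1\ge\sqrt d/2$ and $\|w-H_kw\|_1\ge Mk$. Parts 1 and 2 follow from (5) and Theorem 5.5.

For part 3, taking $h=K/2$ in (2) shows that the large tier has $\theta^2\le6/K$. By (3), its omitted remainder has squared norm at most $6$. Give the large tier $\lambda=1$ and no probe. Give the small tier $\lambda=0$, with that remainder as its probe vector. The small tier has probability at least $1/2$, so (6) gives

$$V\le d^2\left(\frac6K\cdot\frac{dK}{k^2}+\frac{24d}{k^2}\right)=\frac{30d^3}{k^2}.$$

Since $D\le d^3/k^2$, we get $N\le31d^3/(k^2\varepsilon^2)$, and Theorem 5.5 applies. The expected number of samples from large clients is $k^2/(dK)$ times the expected total. ∎
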